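# A Dichotomy for Nash Equilibria of Static Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a static prediction game, a learner chooses a linear model while an adversary perturbs the data. An equilibrium is a usable prescription only if it is unique and can be computed, and the known guarantees for non-antagonistic losses require sufficiently strong regularization. For adversaries that perturb instances separately, we classify all pairs of convex, twice differentiable loss functions. The equilibrium is unique for all samples, action spaces, and strictly convex regularizers if and only if, for each label, the product of the two loss derivatives is a non-positive constant. Approximate equilibria can be found efficiently in this case, and also when the derivatives are locally proportional. For every other pair of losses, finding an approximate equilibrium is PPAD-hard and deciding uniqueness is coNP-hard.

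## 1 Introduction

Spam senders and network intruders adapt to the classifiers deployed against them. If the adversary simply maximizes the learner's loss, the learner faces a minimax problem. Globerson and Roweis [1] solve such a problem for feature deletion, and Balcan et al. [2] prove that the equilibrium model of a zero-sum robustness game is unique.

Brückner and Scheffer [3] give each player a loss function of its own. Their main theorem asserts that the equilibrium is unique, for any strictly convex regularizers, if the losses are convex, twice differentiable, and monotonic in opposite directions. The proof applies Rosen's criterion [4], but it infers the definiteness of a non-symmetric matrix from its eigenvalues. Brückner, Kanzow, and Scheffer [5] replace the theorem by a revised version. It requires, among other things, that the losses have equal second derivatives and that the product of the regularization parameters exceed a threshold. Rota Bulò et al. [6] treat randomized players. Their condition allows unequal second derivatives but again bounds the interaction by the players' strong convexity.

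Equilibrium models are also performatively stable points in the sense of Perdomo et al. [7], who prove uniqueness when the data react weakly to the model. Anagnostides et al. [8] show that such points are PPAD-hard to find for a quadratic loss and a freely chosen affine distribution map.

We return to the question addressed in [3]: which losses guarantee a unique equilibrium *with no condition on the strength of regularization*? Call two losses *reciprocal* if the product of their derivatives is a non-positive constant, and *proportional* if the Wronskian of their derivatives vanishes. For adversaries that perturb the $n$ instances separately, we prove the following classification. It does not assume that the losses are monotonic.

| Losses | Number of equilibria | Finding an $\epsilon$-equilibrium |
|---|---|---|
| reciprocal | always one | $\mathrm{poly}\cdot\log(1/\epsilon)$ iterations |
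| proportional, not reciprocal | can be $2^{\Omega(n)}$ | $\mathrm{poly}/\epsilon^2$ iterations |
| all others | can be $2^{\Omega(n)}$; uniqueness is coNP-hard | PPAD-hard for constant $\epsilon$ |

The first row includes the pair of exponential losses, for which Rosen's criterion, the basis of [3, 5, 6], can fail under every weighting of the players. The last row includes the pair of logistic losses used in [3].

Section 2 sets up the model. Section 3 states the characterization of uniqueness and gives an algorithm, which Section 4 extends to proportional losses. Section 5 proves the negative results. Section 6 works through examples, and Section 7 concludes.

## 2 Modeling the Game

We use the model of [3]. Given a sample $(\mathbf x_i,y_i)_{i=1}^n$ with $\mathbf x_i\in\mathbb R^m$, the *learner* ($v=+1$) picks $\mathbf w\in A_{+1}\subset\mathbb R^m$. The *adversary* ($v=-1$) picks $\mathbf a=(\mathbf a_1,\dots,\mathbf a_n)\in A_{-1}\subset\mathbb R^{m\times n}$. Their costs are

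$$\theta_v(\mathbf w,\mathbf a)=\sum_{i=1}^n\ell_v\big(\mathbf w^{\mathsf T}(\mathbf x_i+\mathbf a_i),y_i\big)+\Omega_v,\tag{1}$$

where $\Omega_{+1}$ depends on $\mathbf w$ and $\Omega_{-1}$ on $\mathbf a$. Action spaces are nonempty, compact, and convex. Regularizers are continuous and strictly convex. Each loss $\ell_v(u,y)$ is convex and twice differentiable in the *score* $u\in\mathbb R$, and primes denote derivatives in $u$.

An *$\epsilon$-equilibrium* is a pair of actions at which neither player can save more than $\epsilon$ by deviating alone. A *Nash equilibrium* is the case $\epsilon=0$. One exists because the action spaces are compact and convex and each cost is continuous and convex in the player's own action [4, Theorem 1].

A game is *separable* if $A_{-1}=\prod_iA_{-1,i}$ and $\Omega_{-1}(\mathbf a)=\sum_i\Omega_{-1,i}(\mathbf a_i)$. A *box game* is a separable game in which both action spaces are products of closed intervals, possibly single points, and $\Omega_v=\frac{\lambda_v}2\|\cdot\|_2^2$. The adversary in the experiments of [3] is of this kind. Without separability, only trivial and essentially zero-sum games always have unique equilibria, as we show in the appendix.

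**Proposition 1.** *All games with losses $\ell_{+1},\ell_{-1}$, separable or not, have a unique Nash equilibrium if and only if there is an $r\in[0,1]$ with $r\ell'_{+1}+(1-r)\ell'_{-1}=0$ for all $u$ and $y$.*

Write $p_y(u)=-\ell'_{+1}(u,y)$ and $q_y(u)=\ell'_{-1}(u,y)$. By convexity, $p_y$ is non-increasing and $q_y$ is non-decreasing.

**Definition.** The losses are *reciprocal* if for every $y$ there is a $c_y\ge0$ with $p_y(u)q_y(u)=c_y$ for all $u$. They are *proportional* if $\ell''_{+1}\ell'_{-1}=\ell'_{+1}\ell''_{-1}$ for all $u$ and $y$.

For losses of opposite monotonicity, the two sides of the last identity have opposite signs. They agree only if both vanish, so in the setting of [3] proportional losses are reciprocal.

We will use a standard optimality condition. If $\varphi$ is convex and differentiable and $\Omega$ is convex, then $\mathbf v$ minimizes $\varphi+\Omega$ over a convex set if and only if it minimizes the *linearized cost* $\nabla\varphi(\mathbf v)^{\mathsf T}(\cdot)+\Omega$ over that set.

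In a separable game, the adversary has a unique best response $\mathbf a(\mathbf w)$ to any $\mathbf w\in\mathbb R^m$. By compactness and uniqueness, $\mathbf a_i(\mathbf w)$ is continuous in $(\mathbf w,\mathbf x_i)$. Put $\boldsymbol\xi_i(\mathbf w)=\mathbf x_i+\mathbf a_i(\mathbf w)$ and $u_i(\mathbf w)=\mathbf w^{\mathsf T}\boldsymbol\xi_i(\mathbf w)$. The gradient of the learner's loss, with the data held fixed at this response, is

$$G(\mathbf w)=\sum_{i=1}^nG_i(\mathbf w),\qquad G_i(\mathbf w)=-p_{y_i}(u_i(\mathbf w))\,\boldsymbol\xi_i(\mathbf w).\tag{2}$$

The Nash equilibria are therefore the pairs $(\mathbf w,\mathbf a(\mathbf w))$ with

$$\mathbf w=\arg\min_{\mathbf v\in A_{+1}}G(\mathbf w)^{\mathsf T}\mathbf v+\Omega_{+1}(\mathbf v).\tag{3}$$

## 3 Solution for Reciprocal Loss Functions

Rosen's method adds the players' optimality conditions with one fixed weight per player. We instead weight the adversary's condition separately for each instance, and we let the weight depend on the two points being compared.

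**Theorem 1.** *Every separable game with losses $\ell_{+1},\ell_{-1}$ has a unique Nash equilibrium if and only if the losses are reciprocal. If they are not, then for all $\lambda_{+1},\lambda_{-1}>0$ and all $N$ there is a box game with $N+1$ features, $O(N)$ instances, and at least $2^N$ Nash equilibria.*

*Proof.* The second statement, which implies necessity, is proved in Section 5. Here let the losses be reciprocal. We show that each $G_i$ is monotone:

$$(G_i(\mathbf w)-G_i(\bar{\mathbf w}))^{\mathsf T}(\mathbf w-\bar{\mathbf w})\ge0.\tag{4}$$

Let $\boldsymbol\xi,u,p,q$ be the values of $\boldsymbol\xi_i,u_i,p_{y_i}(u_i),q_{y_i}(u_i)$ at $\mathbf w$. Let bars denote their values at $\bar{\mathbf w}$, and let $c=c_{y_i}$. Expanding both sides verifies the identity

$$(p\boldsymbol\xi-\bar p\bar{\boldsymbol\xi})^{\mathsf T}(\mathbf w-\bar{\mathbf w})=(p-\bar p)(u-\bar u)+(\bar p\mathbf w-p\bar{\mathbf w})^{\mathsf T}(\boldsymbol\xi-\bar{\boldsymbol\xi}).\tag{5}$$

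Inequality 4 says that the left side is non-positive. The first term on the right is non-positive because $p_{y_i}$ is non-increasing. The second term vanishes if $\boldsymbol\xi=\bar{\boldsymbol\xi}$, so assume otherwise.

Each best response is the unique minimizer of its linearized cost. Comparing it with the other response and adding the two inequalities cancels the regularizer:

$$(q\mathbf w-\bar q\bar{\mathbf w})^{\mathsf T}(\boldsymbol\xi-\bar{\boldsymbol\xi})<0.\tag{6}$$

It thus suffices to find $\tau\ge0$ with $(\bar p,p)=\tau(q,\bar q)$.

If $c>0$, the continuous function $p_{y_i}$ has no zero, so $p\bar p>0$. Since $pq=\bar p\bar q=c$, the choice $\tau=p\bar p/c$ works.

If $c=0$, Inequality 6 shows that $q$ and $\bar q$ are not both zero. By symmetry let $q\ne0$, so that $p=0$. If $\bar p=0$, take $\tau=0$. Otherwise $\bar q=0$. Then $q>0$ implies $u>\bar u$ and hence $\bar p\ge p=0$, while $q<0$ implies $u<\bar u$ and hence $\bar p\le0$. In both cases $\tau=\bar p/q$ works. This proves Inequality 4.

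If distinct $\mathbf w$ and $\bar{\mathbf w}$ both satisfied Equation 3, comparing each with the other would give $(G(\mathbf w)-G(\bar{\mathbf w}))^{\mathsf T}(\mathbf w-\bar{\mathbf w})<0$, because the minimizers are unique. This contradicts Inequality 4. So the learner's equilibrium action is unique, and it determines the adversary's. $\square$

The argument uses only first derivatives of the losses and treats each instance on its own. It therefore also covers once-differentiable losses and positive player- and instance-specific cost factors.

To compute the equilibrium, assume that $\Omega_{+1}$ is $\lambda$-strongly convex and that $G$ is $L$-Lipschitz on $A_{+1}$, where $L\ge\lambda$. Let $\rho$ be the diameter of $A_{+1}$.

In a box game, let $\Lambda$ bound $n$, $\lambda_v$, $1/\lambda_v$, $\|\mathbf w\|$, $\|\mathbf x_i+\mathbf a_i\|$, $|\ell_v'|$, and $|\ell''_v|$ over all admissible actions. Such a bound exists if the second derivatives are continuous. The adversary's gradient in $\mathbf a_i$ is then $(\Lambda+\Lambda^3)$-Lipschitz in $\mathbf w$, so by strong convexity $\mathbf a_i(\mathbf w)$ is $(\Lambda^2+\Lambda^4)$-Lipschitz. Hence $L$, $\rho$, and $1/\lambda$ are polynomial in $\Lambda$. This is the meaning of "poly" in Section 1.

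Algorithm 1 applies the classical forward-backward method [9] to $G$. Its analysis is standard once Inequality 4 is available. We count iterations, with the strongly convex subproblems solved exactly.

---

**Algorithm 1** Equilibrium of Games with Reciprocal or Proportional Loss Functions

**Require:** A separable game, constants $\lambda,L,\rho$, and an accuracy $\epsilon$.

1. Choose $\mathbf w^0\in A_{+1}$ and put $\beta:=L^2/\lambda$.
2. For $k=0,1,\dots$, repeat Steps 3 to 5.
3. Compute $\mathbf a(\mathbf w^k)$ and $G(\mathbf w^k)$.
4. Put $\mathbf w^{k+1}:=\arg\min_{\mathbf w\in A_{+1}}G(\mathbf w^k)^{\mathsf T}\mathbf w+\Omega_{+1}(\mathbf w)+\frac\beta2\|\mathbf w-\mathbf w^k\|^2$ and $\mathbf d^k:=\mathbf w^{k+1}-\mathbf w^k$.
5. If $2\beta\rho\|\mathbf d^k\|\le\epsilon$, return $(\mathbf w^{k+1},\mathbf a(\mathbf w^{k+1}))$.

---

**Proposition 2.** *Any pair returned by Algorithm 1 is an $\epsilon$-equilibrium. For reciprocal losses, the algorithm stops after $O\big((L/\lambda)^2\log(2+\beta\rho^2/\epsilon)\big)$ iterations.*

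*Proof.* Linearizing Step 4 and using strong convexity gives, for all $\mathbf w\in A_{+1}$,

$$(G(\mathbf w^k)+\beta\mathbf d^k)^{\mathsf T}(\mathbf w^{k+1}-\mathbf w)+\Omega_{+1}(\mathbf w^{k+1})-\Omega_{+1}(\mathbf w)\le-\tfrac\lambda2\|\mathbf w^{k+1}-\mathbf w\|^2.\tag{7}$$

Since $L\le\beta$, it follows that

$$G(\mathbf w^{k+1})^{\mathsf T}(\mathbf w^{k+1}-\mathbf w)+\Omega_{+1}(\mathbf w^{k+1})-\Omega_{+1}(\mathbf w)\le2\beta\rho\|\mathbf d^k\|.\tag{8}$$

By convexity, the left side bounds what the learner saves by deviating to $\mathbf w$. The adversary saves nothing. This proves the first claim.

For reciprocal losses, let $\mathbf w^*$ be the equilibrium model and $e_k=\|\mathbf w^k-\mathbf w^*\|$. Add Inequality 7 at $\mathbf w=\mathbf w^*$ to the corresponding inequality for Equation 3 at $\mathbf v=\mathbf w^{k+1}$. This gives

$$(G(\mathbf w^k)-G(\mathbf w^*))^{\mathsf T}(\mathbf w^{k+1}-\mathbf w^*)+\tfrac\beta2\big(\|\mathbf d^k\|^2+e_{k+1}^2-e_k^2\big)\le-\lambda e_{k+1}^2.$$

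By Inequality 4, the first term is at least $-L\|\mathbf d^k\|e_{k+1}\ge-\frac\beta2\|\mathbf d^k\|^2-\frac\lambda2e_{k+1}^2$. Hence $e_{k+1}^2\le e_k^2/(1+\lambda^2/L^2)$. The bound follows from $\|\mathbf d^k\|\le2e_k$ and $e_0\le\rho$. $\square$

## 4 Solution for Proportional Loss Functions

For proportional losses, $G$ need not be monotone. It is, however, a gradient field, so one can descend to an equilibrium as in a potential game [10].

**Theorem 2.** *In a separable game with proportional losses, $G=\nabla P$ for a continuously differentiable function $P$. Under the assumptions of Algorithm 1, the algorithm stops after at most $2+20\beta^2\rho^4/\epsilon^2$ iterations.*

*Proof.* Fix $i$ and write $f=\ell_{+1}(\cdot,y_i)$ and $g=\ell_{-1}(\cdot,y_i)$, so that $G_i=f'(u_i)\boldsymbol\xi_i$. Let $\mathbf a^\circ$ minimize $\Omega_{-1,i}$ on $A_{-1,i}$, and put $\boldsymbol\xi^\circ=\mathbf x_i+\mathbf a^\circ$. Define

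$$V(\mathbf w)=\min_{\mathbf a_i\in A_{-1,i}}g(\mathbf w^{\mathsf T}(\mathbf x_i+\mathbf a_i))+\Omega_{-1,i}(\mathbf a_i).$$

The set is compact, the minimizer is unique, and the objective and its $\mathbf w$-gradient are jointly continuous. Danskin's theorem [11] therefore gives $\nabla V=g'(u_i)\boldsymbol\xi_i$. For an interval $I$ we obtain two potentials.

(A) If $f'=cg'$ on $I$ for a constant $c$, then $G_i=c\nabla V$ wherever $u_i(\mathbf w)\in I$.

(B) If $g'=0$ on $I$, then $G_i$ is the gradient of $f(\mathbf w^{\mathsf T}\boldsymbol\xi^\circ)$ wherever $\mathbf w^{\mathsf T}\boldsymbol\xi^\circ\in I$. Indeed, $\mathbf a^\circ$ then minimizes both of the adversary's terms.

The common zeros of $f'$ and $g'$ form a closed interval $Z$. Outside $Z$, the polar angle of $(f',g')$ has derivative $(f'g''-f''g')/(f'^2+g'^2)=0$. If $Z$ is empty, (A) or (B) therefore applies with $I=\mathbb R$.

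Otherwise pick $\zeta\in Z$. On each of the two closed half-lines ending at $\zeta$, (A) or (B) applies. If $\mathbf w^{\mathsf T}\boldsymbol\xi^\circ$ lies in one of these half-lines, so does $u_i(\mathbf w)$. If it did not, the segment from $\mathbf a^\circ$ to $\mathbf a_i(\mathbf w)$ would contain a point other than $\mathbf a_i(\mathbf w)$ with score $\zeta$. That point has minimal loss and no larger regularizer, which contradicts the uniqueness of the best response.

We thus have a potential for $G_i$ on each of the sets $\{\mathbf w^{\mathsf T}\boldsymbol\xi^\circ\ge\zeta\}$ and $\{\mathbf w^{\mathsf T}\boldsymbol\xi^\circ\le\zeta\}$. On their intersection, both potentials are constant and have gradient $G_i$. After subtracting the constants, they join to a potential on $\mathbb R^m$. Summing over $i$ gives $P$.

Let $\Psi=P+\Omega_{+1}$. Inequality 7 at $\mathbf w=\mathbf w^k$ and the Lipschitz bound on $\nabla P$ give $\Psi(\mathbf w^{k+1})\le\Psi(\mathbf w^k)-\frac\beta2\|\mathbf d^k\|^2$. Inequality 8 at $k=0$ gives $\Psi(\mathbf w^1)-\min_{A_{+1}}\Psi\le2\beta\rho^2+\frac L2\rho^2$. Hence $\sum_{k\ge1}\|\mathbf d^k\|^2\le5\rho^2$. Every iteration that does not stop has $\|\mathbf d^k\|>\epsilon/(2\beta\rho)$, which gives the bound. $\square$

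## 5 Hardness for All Other Loss Functions

In this section the losses and $\lambda_{+1},\lambda_{-1}>0$ are fixed, and constants may depend on them. Dividing the adversary's cost by $\lambda_{-1}$ preserves equilibria and both classes of losses, and it changes $\epsilon$ by a constant factor. We may thus take $\lambda_{-1}=1$.

As in [8], we pass through affine variational inequalities on a cube. Here the affine map has to arise from the best responses of an adversary with a prescribed loss.

Index the features by $0,\dots,N$, and let $\mathbf e_j$ be the unit vectors. For constants $\omega\ge1>\delta>0$, let $A_{+1}$ be the box of points

$$\mathbf w(\mathbf z)=\mathbf e_0+\sum_{j=1}^N(\omega+\delta z_j)\mathbf e_j,\qquad\mathbf z\in[-1,1]^N.$$

Write $D_j=\partial\theta_{+1}/\partial w_j$. A box game *simulates* a map $\Phi:\mathbb R^N\to\mathbb R^N$ if, for all $j\ge1$ and $\mathbf z\in[-1,1]^N$,

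$$\big|D_j\big(\mathbf w(\mathbf z),\mathbf a(\mathbf w(\mathbf z))\big)-\delta\,\Phi_j(\mathbf z)\big|\le\delta/4.\tag{9}$$

The learner's first-order conditions then have two consequences.

- **(E1)** In every Nash equilibrium, $|\Phi_j(\mathbf z)|\ge\frac12$ implies $z_j=-\operatorname{sign}\Phi_j(\mathbf z)$.
- **(E2)** Every $\mathbf z\in\{\pm1\}^N$ with $z_j\Phi_j(\mathbf z)\le-\frac12$ for all $j$ gives a Nash equilibrium.

Call $\Phi(\mathbf z)=\mathbf M\mathbf z+\mathbf b$ *sparse* if all entries lie in $\{0,\pm1,\pm2\}$ and every row and column of $\mathbf M$ has at most three nonzero entries.

**Lemma 1.** *Suppose the losses are not reciprocal.*

*(a) For some $s\ge1$ and every $N$, a box game simulates $\Phi(\mathbf z)=-s\mathbf z$.*

*(b) If the losses are not proportional either, every sparse map is simulated by a box game that can be constructed in polynomial time.*

*In these games each instance involves at most three features, and each feature $j\ge1$ is involved in boundedly many instances. There are $O(N)$ instances. The numbers $\omega$, $\delta$, the feature values, and the interval endpoints come from a fixed finite set of rationals.*

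*Proof. Step 1: one instance.* At a *base point* $(u_0,y)$, drop the index $y$ and put $p_0=p(u_0)$, $q_0=q(u_0)$, $p_1=-p'(u_0)\ge0$, and $q_1=q'(u_0)\ge0$. For $j,k\ge1$, possibly equal, and $t\in\mathbb R$, consider the instance with label $y$ and features

$$\mathbf x=(u_0-q_0\omega^2-t\omega)\mathbf e_0+2q_0\omega\,\mathbf e_j+t\,\mathbf e_k.$$

The adversary may add $\alpha\mathbf e_j$ with $|\alpha|\le R$, where $R>|q_0|\omega$ is rational.

Without this bound, the best response to $\mathbf w(\mathbf z)$ satisfies $\alpha=-q(u)w_j$ and $u=\mathbf w^{\mathsf T}\mathbf x+\alpha w_j$. Substituting gives

$$(u-u_0)+(q(u)-q_0)w_j^2=t\delta z_k-q_0\delta^2z_j^2.$$

The two terms on the left have the same sign, so $u-u_0=O(\delta)$. Consequently, uniformly in $\mathbf z$ as $\delta\to0$,

$$u-u_0=\frac{t\delta z_k}{1+q_1\omega^2}+o(\delta).$$

In particular $\alpha\to-q_0\omega$, so the bound is inactive for small $\delta$. The instance contributes $-p(u)\,[t\mathbf e_k+(2q_0\omega-q(u)w_j)\mathbf e_j]$ to $(D_1,\dots,D_N)$. This expands to

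$$-p_0(t\mathbf e_k+q_0\omega\mathbf e_j)+\delta\big[\kappa_2t^2z_k\mathbf e_k+(\kappa_1tz_k+\kappa_0z_j)\mathbf e_j\big]+o(\delta),\tag{10}$$

where

$$\kappa_2=\frac{p_1}{1+q_1\omega^2},\qquad\kappa_1=\frac{(p_1q_0+p_0q_1)\,\omega}{1+q_1\omega^2},\qquad\kappa_0=p_0q_0.$$

For $k=j$, the instance adds $\chi(t)=\kappa_2t^2+\kappa_1t+\kappa_0$ to the coefficient of $\delta z_j$ in $D_j$.

*Step 2: the base points.* For some label, $pq$ is not a non-negative constant. If $pq<0$ at some $u_0$, then $\chi(0)<0$ there for any $\omega$. Otherwise $pq\ge0$, and some $u_0$ has $(pq)'(u_0)=p_0q_1-p_1q_0\ne0$. This $u_0$ is not a minimizer of $pq$, so $p_0q_0>0$. Moreover,

$$(\kappa_1^2-4\kappa_2\kappa_0)(1+q_1\omega^2)^2=(p_0q_1-p_1q_0)^2\omega^2-4p_0q_0p_1,$$

which is positive for a large integer $\omega$. Then $\chi$ takes a negative value. In either case we have fixed $\omega$ and found a *first base point*, at which $p_0\ne0$ and $\chi(t_-)<0$ for some $t_-$.

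If the losses are not proportional, there is a *second base point* with $p_1q_0+p_0q_1\ne0$, that is, $\kappa_1\ne0$. Since $\kappa_2\ge0$, its polynomial $\chi$ takes every value in $[\kappa_0,\infty)$.

*Step 3: the linear part.* The regularizer contributes $\lambda_{+1}\omega+\delta\lambda_{+1}z_j$ to $D_j$.

For (a), give each $j$ the same number of instances at the first base point with $k=j$ and $t=t_-$. Take enough of them to make the diagonal coefficient some $-s\le-1$, and set $\mathbf b=\mathbf 0$.

For (b), add one instance at the second base point with $t=M_{jk}/\kappa_1$ for each nonzero $M_{jk}$ with $j\ne k$. By Equation 10, all off-diagonal coefficients are now correct. For each $j$, add instances at the first base point with $k=j$ and $t=t_-$ until the diagonal coefficient is at most $M_{jj}-\kappa_0$, where $\kappa_0$ belongs to the second base point. One more instance at the second base point, with $k=j$ and a suitable $t$, makes this coefficient exactly $M_{jj}$.

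*Step 4: the constant part.* Let $c_j$ be the constant term accumulated in $D_j$. At the first base point, add $K$ copies of the instance

$$(u_0-t\omega)\mathbf e_0+t\mathbf e_j,\qquad t=\frac{c_j-\delta b_j}{Kp_0},$$

which the adversary may not alter. Their contribution to $D_j$ is

$$-Kt\,p(u_0+t\delta z_j)=-c_j+\delta b_j+\delta\frac{p_1c_j^2}{Kp_0^2}z_j+o(\delta).$$

*Step 5: the constants.* Up to renaming features, the instances involving $j$ are determined by $b_j$, $M_{jj}$, and the nonzero entries of row and column $j$. There are finitely many cases, independently of $N$. Choose $K$ so that $p_1c_j^2/(Kp_0^2)\le\frac18$ in every case. Then choose a rational $\delta$ so that the remainders in each $D_j$ total at most $\delta/16$. Finally, round the finitely many nonzero feature values to rationals. By continuity of the best response, this can be done while changing each $D_j$ by at most $\delta/16$. Inequality 9 follows. $\square$

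*Completion of the proof of Theorem 1.* In the game of Lemma 1(a), all $2^N$ sign vectors satisfy (E2). $\square$

**Theorem 3.** *Fix losses that are neither reciprocal nor proportional, and fix any $\lambda_{+1},\lambda_{-1}>0$.*

*(a) For some constant $\epsilon>0$, finding an $\epsilon$-equilibrium of a box game is PPAD-hard.*

*(b) Deciding whether a box game has a unique Nash equilibrium is coNP-hard.*

*Proof of (a).* We reduce from Pure-Circuit. Its input is a possibly cyclic circuit in which every node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes under three rules.

- A NOT gate whose input is in $\{0,1\}$ outputs the negation.
- A NOR gate outputs 1 if both inputs are 0, and 0 if some input is 1.
- A PURIFY gate has two outputs, at least one of them in $\{0,1\}$. Both equal the input if the input is in $\{0,1\}$.

Deligkas et al. [12, Corollary 2.3] prove that this problem is PPAD-complete, even if every node is the input of exactly one gate.

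Give each node a coordinate, and define a sparse map $\Phi$ as follows.

- For NOT with input $k$ and output $j$, let $\Phi_j=z_k$.
- For NOR with inputs $k,l$ and output $j$, let $\Phi_j=1+z_k+z_l$.
- For PURIFY with input $k$ and outputs $j,j'$, let $\Phi_j=1-2z_k$ and $\Phi_{j'}=-1-2z_k$.

Take the game of Lemma 1(b). Each $D_j$ and each $\mathbf a_i(\cdot)$ is one of finitely many continuous functions of boundedly many coordinates. By uniform continuity, there is an $\eta\in(0,\delta/16]$, independent of the circuit, such that

$$|D_j(\mathbf w',\mathbf a)-\delta\Phi_j(\mathbf z)|\le3\delta/8\tag{11}$$

whenever $\mathbf w,\mathbf w'\in\mathbb R^{N+1}$ are within $2\eta$ of $\mathbf w(\mathbf z)$ and $\mathbf a\in A_{-1}$ is within $\eta$ of $\mathbf a(\mathbf w)$. These distances are in the maximum norm.

Let $\epsilon=\min\{\eta^2/2,\eta\delta/32\}$, and let $(\mathbf w,\mathbf a)$ with $\mathbf w=\mathbf w(\mathbf z)$ be an $\epsilon$-equilibrium. The adversary's cost is 1-strongly convex, so $\|\mathbf a-\mathbf a(\mathbf w)\|_2\le\eta$. If $\Phi_j(\mathbf z)\ge\frac12$ and $z_j>-\frac34$, the learner can lower $w_j$ by $\eta$. By Inequality 11 this saves at least $\eta\delta/8>\epsilon$, which is impossible. With the symmetric case, we obtain

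$$\Phi_j(\mathbf z)\ge\tfrac12\ \Rightarrow\ z_j\le-\tfrac34,\qquad\Phi_j(\mathbf z)\le-\tfrac12\ \Rightarrow\ z_j\ge\tfrac34.\tag{12}$$

Read $z_j\ge\frac34$ as 1, $z_j\le-\frac34$ as 0, and all other values as $\bot$. Substituting into $\Phi$ and applying Equation 12 verifies every rule triggered by an input in $\{0,1\}$. For a PURIFY gate with an arbitrary input, $z_k\le0$ gives $\Phi_j\ge1$ and $z_k\ge0$ gives $\Phi_{j'}\le-1$. So one output is always in $\{0,1\}$, and the assignment solves the circuit.

*Proof of (b).* As in the reductions for bimatrix games [13, 14], we build a game with one default equilibrium and further equilibria exactly when a formula is satisfiable.

Take a CNF formula that is false under the all-false assignment. Satisfiability remains NP-hard for such formulas. Write the formula as an acyclic circuit over literal nodes, using binary AND and OR nodes and COPY nodes, so that no node is read more than twice. Use further COPY nodes to provide one copy $s_k$ of the output for each variable $k$. Add a node $t_k$ for each variable, and define a sparse map by the following table, where $l,l'$ denote a node's inputs.

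| Node $j$ | $\Phi_j(\mathbf z)$ |
|---|---|
| variable $t_k$ | $1-z_{t_k}-z_{s_k}$ |
| positive literal of $k$ | $1-2z_{t_k}$ |
| negative literal of $k$ | $1+2z_{t_k}$ |
| AND | $1-z_l-z_{l'}$ |
| OR | $-1-z_l-z_{l'}$ |
| COPY | $-z_l$ |

Encode true as $1$ and false as $-1$, and take the game of Lemma 1(b). The evaluation of the circuit on the all-false assignment satisfies (E2), and so does its evaluation on any satisfying assignment. A satisfiable formula thus yields at least two equilibria.

Suppose the formula is unsatisfiable, and consider any equilibrium. Declare variable $k$ true if $z_{t_k}>0$. By (E1), every false literal has $z=-1$, and by induction so does every false node of the circuit. In particular $z_{s_k}=-1$, which forces $z_{t_k}=-1$ for all $k$. Now (E1) determines all other coordinates in topological order, so the equilibrium is unique. $\square$

For common classification losses, the constraints on the learner can be removed from part (a). The appendix contains the proof.

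**Proposition 3.** *Suppose in addition that $\ell_{+1}(\cdot,y)$ is bounded below for every $y$, and is strictly convex and decreasing for some $y$. Then Theorem 3(a) also holds with $A_{+1}=\mathbb R^m$.*

## 6 Case Studies

**Exponential losses.** For $y=\pm1$, the losses $e^{-yu}$ and $e^{yu}$ are reciprocal, so every separable game has a unique equilibrium. Rosen's criterion does not give this. Take $n=m=1$, $x=0$, $y=1$, $\lambda_{\pm1}=1$, and action spaces $[-3,3]$. With player weights $r$ and $1-r$, put $u=wa$, $E=re^{-u}$, and $F=(1-r)e^u$. The symmetric part of the Jacobian of the weighted pseudo-gradient is

$$\begin{bmatrix}Ea^2+r&\frac12\big(E(u-1)+F(u+1)\big)\\ \frac12\big(E(u-1)+F(u+1)\big)&Fw^2+1-r\end{bmatrix}.$$

Its determinant is negative at $w=a=2$ if $r\le\frac12$, and at $w=-a=2$ if $r\ge\frac12$. No weighting makes the pseudo-gradient monotone.

**Logistic losses.** The losses $\log(1+e^{-yu})$ and $\log(1+e^{yu})$ are neither reciprocal nor proportional, so Theorem 3 and Proposition 3 apply. One instance already refutes the statement of [3, Theorem 1].

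Take $m=1$, $x=6$, $y=1$, $\lambda_{+1}=\frac1{400}$, and $\lambda_{-1}=1$. For $u>0$, put $s=\sqrt{(1+e^u)/400}$ and $q=1/(1+e^{-u})$. The actions $w=\sqrt u/s$ and $a=-qw$ satisfy both players' first-order conditions if

$$H(u):=\sqrt u\,(s+q/s)=6.$$

We have $H(0)=0$, $H(1)>7$, $H(6)<5$, and $H(u)\to\infty$. So there are at least three equilibria whenever the action spaces are large enough intervals.

**Reciprocal partners.** Every learner's loss with a nowhere vanishing derivative has a convex reciprocal partner, defined by $\ell'_{-1}=-1/\ell'_{+1}$. For the logistic loss, the partner is $yu+e^{yu}$. Against this adversary, logistic regression has a unique equilibrium at every level of regularization.

**Squared losses.** Let the learner use $(u-y)^2$ and the adversary $(u-\tilde y)^2$, where the target $\tilde y$ is a function of $y$. This pair is never reciprocal. It is proportional if $\tilde y=y$ for all labels, and otherwise Theorem 3 applies.

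## 7 Conclusion

In separable prediction games, a uniqueness guarantee that does not depend on the regularizers holds exactly for reciprocal losses. Proportional losses are the only further case in which approximate equilibria are easy to find, unless all of PPAD is tractable. Among the oppositely monotonic losses of [3], guaranteed uniqueness and tractability therefore coincide.

The negative results concern the worst case over samples. The sufficient conditions of [5, 6] remain useful for individual, strongly regularized games with non-reciprocal losses. We leave open the complexity of high-precision equilibria for proportional losses, and we have not evaluated reciprocal losses empirically.

## Appendix

**Proof of Proposition 1.** Suppose such an $r$ exists. If $r\in\{0,1\}$, one player's loss is constant. That player minimizes its regularizer, and the other player's response is unique. If $0<r<1$, the equilibria are the saddle points of $r\theta_{+1}-(1-r)\Omega_{-1}$, the joint cost function of [3, Theorem 2]. Saddle points are interchangeable and best responses are unique, so there is only one.

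Suppose no such $r$ exists. The lines $rp=(1-r)q$ are exactly the lines through the origin that miss the quadrant $\{p>0>q\}$. Hence the span of the vectors $(p_y(u),q_y(u))$ meets this quadrant. So there are $u_i,y_i,c_i$ with

$$\sum_{i=1}^2c_i\big(p_{y_i}(u_i),q_{y_i}(u_i)\big)=(\mu,-\nu),\qquad\mu,\nu>0.$$

Let $\mathbf x_i=(u_i,0)$, $\mathbf w=(1,s)$, and $\mathbf a_i=(0,c_it)$, where $s,t\in[-\delta,\delta]$. Use $l_2$-regularizers with $\lambda_{+1}<\mu$ and $\lambda_{-1}(c_1^2+c_2^2)<\nu$. The scores are $u_i+c_ist$, so as $\delta\to0$,

$$\frac{\partial\theta_{+1}}{\partial s}=\lambda_{+1}s-(\mu+o(1))t,\qquad\frac{\partial\theta_{-1}}{\partial t}=\lambda_{-1}(c_1^2+c_2^2)t-(\nu+o(1))s.$$

For small $\delta$, both derivatives are negative at $(\delta,\delta)$ and positive at $(-\delta,-\delta)$. Both points are therefore equilibria. $\square$

**Proof of Proposition 3.** Shift the learner's losses so that each has infimum zero, and let $f=\ell_{+1}(\cdot,y)$ be strictly convex and decreasing. Start from the game and the constants $\eta,\epsilon$ of Theorem 3(a), and put $\gamma=\eta/(\omega+2)$.

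The function $h(t)=2f(t)+f(-t)$ is strictly convex and coercive, and $h'(0)<0$. It thus has a unique minimizer $t^*>0$. Choose a rational $\sigma>0$ with $|t^*/\sigma-1|\le\gamma/2$. Drop the learner's constraints, and add $3K+2N$ unalterable instances that contribute

$$K\,h(\sigma w_0)+\sum_{j=1}^N\Big[f\big(K(w_j-(\omega-\delta)w_0)\big)+f\big(K((\omega+\delta)w_0-w_j)\big)\Big]$$

to the learner's cost. Here $K$ is a sufficiently large constant multiple of $N$. Call the terms in brackets *penalties*. The adversary's best responses are unchanged.

At $(t^*/\sigma,\omega,\dots,\omega)$, all penalties have positive arguments. Against any $\mathbf a$, the learner's cost at this point is at most $Kh(t^*)+CN$, where $C$ is independent of $K$ and $N$. The learner's best responses are therefore uniformly bounded, and an equilibrium exists by restriction to a large ball.

Consider an $\epsilon$-equilibrium $(\mathbf w,\mathbf a)$. All cost terms are non-negative and $\epsilon\le1$, so $K(h(\sigma w_0)-h(t^*))$ and each penalty are at most $CN+1$. For large $K/N$, the first bound forces $|w_0-1|\le\gamma$. Since $f(-K\gamma)\ge|f'(0)|K\gamma$, the second forces

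$$(\omega-\delta)w_0-\gamma\le w_j\le(\omega+\delta)w_0+\gamma.$$

Thus $\mathbf w$ is within $\eta$, in the maximum norm, of its projection $\mathbf w(\mathbf z)$ onto the original box. As before, $\mathbf a$ is within $\eta$ of $\mathbf a(\mathbf w)$.

Suppose $\Phi_j(\mathbf z)\ge\frac12$ and $z_j>-\frac34$, and lower $w_j$ by $\eta$. By Inequality 11, the original cost terms fall by at least $\eta\delta/8$. The second penalty of coordinate $j$ also falls. After the move, the first penalty has argument at least $K(\delta/4-3\eta)\ge K\delta/16$, so its value is at most $\eta\delta/32$ for large $K$. The net saving exceeds $\epsilon$, a contradiction.

The case $\Phi_j(\mathbf z)\le-\frac12$ is symmetric. Hence Equation 12 holds, and $\mathbf z$ decodes to a solution of the circuit. $\square$
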